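\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\veps}{\varepsilon}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Degenerate Ohta--Kawasaki energy:\\ short proofs of the Gamma-limit and the liposome asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
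\maketitle

\begin{abstract}
We give a short proof of the theorem of Du, Scott and Xu that their degenerate phase-field energy for amphiphiles Gamma-converges to the perimeter plus a Coulombic term. The recovery sequence for the first field is found by averaging over a threshold, so that Fubini's theorem replaces the usual geometry of interfaces. The second field is given by one formula, which has the exact mass and makes the degenerate part of the potential vanish. The proof covers every dimension and every locally integrable kernel. We also reprove their large mass expansion of the optimal liposome, using a quadratic Taylor polynomial and no ansatz.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

A lipid molecule has a tail that avoids water and a head that mixes with it. Since the two parts cannot separate, lipids in water gather into thin structures such as micelles and closed bilayers. A simple model assigns to the disjoint regions $U,V\subseteq\bbR^n$ filled by tails and heads the energy
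\begin{equation}\label{sharp}
E(U,V)=\operatorname{Per}U+\frac\gamma2\iint G(\vec x-\vec y)\,\varrho(\vec x)\,\varrho(\vec y)\dd\vec x\dd\vec y,
\qquad \varrho=\bm1_U-\frac{\bm1_V}\zeta .
\end{equation}
Here $|U|=m$, $|V|=\zeta m$, the numbers $\gamma,m,\zeta$ are positive, and $G$ is the fundamental solution of $-\Delta$. This Ohta--Kawasaki energy is called degenerate because the boundary of $V$ costs nothing.

Du, Scott and Xu \cite{DSX} computed local minimizers with a phase-field approximation of \eqref{sharp}. Their main theorem \cite[Theorem 4.11]{DSX} identifies the Gamma-limit of this approximation. Their other principal result \cite[Theorem B.3]{DSX} describes the best spherical bilayer of large mass. The purpose of this paper is to prove both results more simply. The two proofs are independent of each other.

\subsection{Results in the existing literature}

For $\zeta=1$, energy bounds and curvature expansions for \eqref{sharp} are due to van Gennip and Peletier \cite{vGP}, and the ground states were studied by Bonacini and Kn\"upfer \cite{BK}. We now review the methods closest to ours.

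\subsubsection*{The sharp interface limit}

The limit for one field and a double-well potential goes back to Modica and Mortola \cite{MM}, and with a mass constraint to Modica \cite{Mod} and Sternberg \cite{Ste}. The proof in \cite{DSX} adapts this argument, in the form given in \cite{Leo}, to two fields. It is the only earlier proof for the present energy that we know.

In that proof, compactness rests on equi-integrability, Vitali's theorem and a convexity argument. The upper bound starts in one dimension, where the second field is cut off at distance $\veps^{2/3}$ from the interface and then rescaled. It is carried over to smooth sets by the signed distance function, the coarea formula and the convergence of the areas of parallel surfaces. General sets require an approximation by smooth sets of equal volume whose boundaries meet that of the domain in a negligible set. For functionals of Modica--Mortola type, Poliakovsky \cite{Pol} has a different route to upper bounds, through convolution with a varying kernel and the fine structure of $BV$ functions.

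We use none of these results. All that we need about $BV$ is its basic compactness and approximation theory.

\begin{proposition}\label{facts}
Let $\Omega\subseteq\bbR^n$ be bounded and open, with Lipschitz boundary.
\begin{enumerate}[label=(\roman*)]
\item A bounded sequence in $W^{1,1}(\Omega)$ has a subsequence converging in $L^1(\Omega)$. If $w_j\in W^{1,1}(\Omega)$ and $w_j\to u$ in $L^1(\Omega)$, then $|Du|(\Omega)\leq\liminf_j\int_\Omega|\nabla w_j|$ \cite[Theorems 5.5 and 5.2]{EG}.
\item For $u\in BV(\Omega)$ there are $w_j\in C^\infty(\overline\Omega)$ with $w_j\to u$ in $L^1(\Omega)$ and $\int_\Omega|\nabla w_j|\to|Du|(\Omega)$ \cite[Theorems 5.3 and 4.3]{EG}.
\end{enumerate}
\end{proposition}

\subsubsection*{The large mass limit}

The expansions in \cite{vGP} assume that the two sides of the bilayer have equal mass. This restriction is removed in \cite[Appendix B]{DSX}, separately for $n=2$ and $n=3$. There the Lagrange multiplier equations are expanded through sixth order, under the ansatz that the thickness is small compared with the radius.

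\subsection{Our contributions}

Our proof of Gamma-convergence, in Section \ref{sec:phase}, makes three simplifications.

First, the recovery sequence for the tails is built from a smooth \emph{function} $w$ close to the limit, and no smooth \emph{set} is needed. We evaluate the standard transition profile at $(w-t)/(\veps g)$, where $g$ is slightly larger than $|\nabla w|$. The integral of the energy over the threshold $t$ is at most $\int g+o(1)$, by a linear substitution. Hence some threshold works (Lemma \ref{average}).

Second, the heads are placed in the room that the diffuse tails leave free. The terms of the potential that involve the heads are then identically zero, and their mass is set by one linear equation (Proposition \ref{limsup}).

Third, the pointwise inequality \eqref{eta} shows that the first field is $L^2$-close to a bounded function whose variation is controlled by the energy. This gives strong compactness and the lower bound together.

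Several ingredients are borrowed. The profile and the gradient estimate in \eqref{two} are from \cite{MM,Mod}. Selecting a good level of an approximating function is a classical device. Its closest use known to us is the proof by Ambrosio, Di Marino and Gigli \cite[Lemma 3.2 and Theorem 3.6]{ADG} that perimeter is the relaxed Minkowski content; see also \cite{CLL}. The quotient $(w-t)/|\nabla w|$ is the familiar first-order substitute for the signed distance in level set methods. The mass of the tails is corrected by a volume-fixing variation, an idea of Almgren (see \cite[Chapter 17]{Mag}). We prove everything that we use from this list.

In Section \ref{sec:radial} we state the liposome asymptotics, which are proved in Appendix \ref{app}. We cut the bilayer at the sphere where the electric field vanishes, as is done for flat layers in \cite[Section 3.3]{vGP}. The problem becomes a smooth perturbation of a strictly convex problem in two variables. This treats all $n\geq2$ at once, and it shows that the minimizer exists and is unique.

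\section{Radially symmetric candidates}\label{sec:radial}

In this section $n\geq2$, $B(r)$ is the ball of radius $r$ about the origin, and $\omega=|B(1)|$.

\begin{definition}
A liposome candidate is a pair
\[
U=B(R_2)\setminus B(R_1),\qquad V=\big(B(R_3)\setminus B(R_0)\big)\setminus U,
\]
with $0<R_0<R_1<R_2<R_3$, $|U|=m$ and $|V|=\zeta m$.
\end{definition}

The result is expressed through a thickness $\ell$, a radius $L$ and a small curvature parameter $\kappa$:
\[
\ell=\Big(\frac3{\gamma(\zeta+1)}\Big)^{1/3},\qquad
L=\Big(\frac m{2n\omega\ell}\Big)^{1/(n-1)},\qquad
\kappa=\frac{(n-1)\ell}L .
\]

\begin{theorem}\label{liposome}
Fix $\zeta$ and $\gamma$. For large $m$, exactly one liposome candidate minimizes $E$ among all such candidates. As $m\to\infty$ it satisfies
\begin{gather*}
\frac Em=\frac3{2\ell}+\frac{c_n\kappa^2}\ell+O(\kappa^4),\qquad
c_n=\frac{(4-n)(\zeta+2)^2+18n-42}{60(n-1)},\\
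R_2-R_1=2\ell+O(\kappa^2),\qquad \frac{R_1+R_2}2=L+O(\kappa),\\
R_1-R_0=\zeta\ell\Big(1+\frac{\zeta+2}6\kappa\Big)+O(\kappa^2),\qquad
R_3-R_2=\zeta\ell\Big(1-\frac{\zeta+2}6\kappa\Big)+O(\kappa^2),\\
(R_3^n-R_2^n)-(R_1^n-R_0^n)=\frac{\zeta m}\omega\Big(\frac{\zeta+2}3\kappa+O(\kappa^3)\Big).
\end{gather*}
\end{theorem}

\begin{remark}
All twelve formulas of \cite[Theorem B.3]{DSX} follow, with a smaller remainder in the energy, on substituting
\[
\begin{aligned}
L&=\frac m{4\pi\ell},&\kappa&=\frac{4\pi\ell^2}m,&c_2&=\frac{\zeta^2+4\zeta+1}{30}&&\text{for }n=2,\\
L&=\sqrt{\frac m{8\pi\ell}},\quad&\kappa&=\sqrt{\frac{32\pi\ell^3}m},\quad&c_3&=\frac{\zeta^2+4\zeta+16}{120}\quad&&\text{for }n=3.
\end{aligned}
\]
\end{remark}

\section{Phase-field reformulation}\label{sec:phase}

\subsection{Diffuse interface energy}

Let $n\geq1$, and let $\Omega\subseteq\bbR^n$ be a bounded open set with Lipschitz boundary and $|\Omega|\geq(1+\zeta)m$. Unlabeled integrals and the $L^p$ norms $\|\cdot\|_p$ are taken over $\Omega$. With $z_+=\max\{z,0\}$, the potential of \cite{DSX} is
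\[
W(u,v)=18(u-u^2)^2+\frac{27}2\Big((-v)_+^2+(v-1)_+^2+(u+v-1)_+^2\Big).
\]
We denote the local energy and its one-field part by
\[
\cP_\veps(u,v)=\int\Big(\frac\veps2|\nabla u|^2+\frac{W(u,v)}\veps\Big),\qquad
\cM_\veps(u)=\int\Big(\frac\veps2|\nabla u|^2+\frac{18}\veps(u-u^2)^2\Big).
\]
The nonlocal energy is
\[
\cN(u,v)=\frac12\int(u-v/\zeta)\,T(u-v/\zeta),\qquad
T\varrho(\vec x)=\int G(\vec x-\vec y)\,\varrho(\vec y)\dd\vec y .
\]
We allow any $G\in L^1_{\rm loc}(\bbR^n)$. This includes the free-space and periodic Green's functions considered in \cite{DSX}. Approximating $G$ in $L^1(\Omega-\Omega)$ by bounded kernels and using Young's inequality, we see that $T$ is a norm limit of Hilbert--Schmidt operators on $L^2(\Omega)$. So $T$ is compact, and
\begin{equation}\label{N}
|\cN(u,v)|\leq C\int(u^2+v^2),\qquad \cN\text{ is sequentially weakly continuous on }L^2(\Omega)^2 .
\end{equation}

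For $u,v\in L^2(\Omega)$ with $\int u=m$ and $\int v=\zeta m$, set
\[
\begin{aligned}
\cE_\veps(u,v)&=\cP_\veps(u,v)+\gamma\cN(u,v)&&\text{if }u\in W^{1,2}(\Omega),\\
\cE_0(u,v)&=|Du|(\Omega)+\gamma\cN(u,v)&&\text{if }u\in BV(\Omega;\{0,1\})\text{ and }0\leq v\leq1-u .
\end{aligned}
\]
In all other cases the functionals equal $\infty$. For $u\in\{0,1\}$, the condition $0\leq v\leq1-u$ means that $v\in[0,1]$ and $uv=0$, which is how it is written in \cite{DSX}.

\subsection{The sharp interface Gamma-limit}

Below, $\veps$ runs through any positive sequence tending to $0$, and constants $C$ do not depend on $\veps$.

\subsubsection{Compactness result}

\begin{proposition}\label{compact}
If $\sup_\veps\cE_\veps(u_\veps,v_\veps)<\infty$, then along a subsequence $u_\veps\to u$ and $v_\veps\rightharpoonup v$ in $L^2(\Omega)$, where $\cE_0(u,v)<\infty$.
\end{proposition}

\begin{proof}
Write $\cP_\veps=\cP_\veps(u_\veps,v_\veps)$. Since $u^2+v^2\leq C(1+W(u,v))$ on $\bbR^2$, the hypothesis and \eqref{N} give $\cP_\veps\leq C+C\veps\cP_\veps$. Hence $\cP_\veps$ is bounded, $\int W(u_\veps,v_\veps)\to0$, and $v_\veps$ is bounded in $L^2(\Omega)$.

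Let $\eta(z)=\int_0^z6(s-s^2)_+\dd s$. Then $\eta=0$ on $(-\infty,0]$, $\eta=1$ on $[1,\infty)$, and $\eta(z)-z=(2z-1)(z-z^2)$ on $[0,1]$. In all three ranges
\begin{equation}\label{eta}
|\eta(z)-z|\leq|z-z^2| .
\end{equation}
This and the arithmetic--geometric mean inequality yield
\begin{equation}\label{two}
\|\eta(u_\veps)-u_\veps\|_2^2\leq\veps\cP_\veps\to0,\qquad
\int|\nabla\eta(u_\veps)|\leq\int6|u_\veps-u_\veps^2|\,|\nabla u_\veps|\leq\cP_\veps .
\end{equation}
By Proposition \ref{facts}(i), a subsequence of $\eta(u_\veps)$ converges in $L^1(\Omega)$ to some $u\in BV(\Omega)$. It converges in $L^2(\Omega)$ because $0\leq\eta\leq1$, and then so does $u_\veps$. We may also assume $v_\veps\rightharpoonup v$.

The functions $u_\veps-u_\veps^2$, $(-v_\veps)_+$ and $(u_\veps+v_\veps-1)_+$ tend to $0$ in $L^2(\Omega)$. The first gives $u\in\{0,1\}$ a.e. The other two give $0\leq v\leq1-u$ a.e., since weak limits preserve inequalities. Both masses pass to the limit.
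\end{proof}

\subsubsection{Liminf inequality}

\begin{proposition}\label{liminf}
If $u_\veps\to u$ and $v_\veps\rightharpoonup v$ in $L^2(\Omega)$, then $\cE_0(u,v)\leq\liminf_{\veps\to0}\cE_\veps(u_\veps,v_\veps)$.
\end{proposition}

\begin{proof}
We may pass to a subsequence that attains the lower limit, and assume that its energies are bounded above. Then $\cE_0(u,v)<\infty$ by Proposition \ref{compact}. Proposition \ref{facts}(i) and \eqref{two} give $|Du|(\Omega)\leq\liminf\cP_\veps(u_\veps,v_\veps)$, and the nonlocal terms converge by \eqref{N}.
\end{proof}

\subsubsection{Limsup inequality}

\begin{proposition}\label{limsup}
For $u,v\in L^2(\Omega)$ there are $u_\veps\to u$ and $v_\veps\to v$, both strongly in $L^2(\Omega)$, with $\limsup_{\veps\to0}\cE_\veps(u_\veps,v_\veps)\leq\cE_0(u,v)$.
\end{proposition}

\begin{proof}
We may assume $\cE_0(u,v)<\infty$. We may also assume $Du\neq0$, since otherwise $\cE_\veps(u,v)=\cE_0(u,v)$ and the constant sequence works.

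\step1 We construct $u_\veps$. Lemma \ref{average} below provides smooth functions $a_\veps$ with values in $[0,1]$ such that
\[
\delta_\veps:=\|a_\veps-u\|_1\to0,\qquad \limsup_{\veps\to0}\cM_\veps(a_\veps)\leq|Du|(\Omega).
\]
It remains to correct their mass. Since $Du\neq0$, there is $X\in C_c^\infty(\Omega;\bbR^n)$ with $\int u\operatorname{div}X=1$. For small $|s|$, the map $\Phi_s=\mathrm{id}+sX$ is a diffeomorphism of $\Omega$, with Jacobian $J_s=1+s\operatorname{div}X+O(s^2)\in(0,2)$. Thus
\[
\Big|\int a_\veps\circ\Phi_s^{-1}-m-s\Big|=\Big|\int a_\veps J_s-m-s\Big|\leq2\delta_\veps+Cs^2 .
\]
For small $\veps$, the intermediate value theorem gives $s_\veps\in[-3\delta_\veps,3\delta_\veps]$ such that $u_\veps=a_\veps\circ\Phi_{s_\veps}^{-1}$ has mass $m$. Changing variables, we find
\[
\cM_\veps(u_\veps)\leq(1+C\delta_\veps)\,\cM_\veps(a_\veps),\qquad
\|u_\veps-u\|_1\leq2\delta_\veps+\|u\circ\Phi_{s_\veps}^{-1}-u\|_1 .
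\]
The last norm tends to $0$, by the density of $C_c(\Omega)$ in $L^1(\Omega)$.

\step2 We construct $v_\veps$. For $\theta\in[0,1]$ put
\begin{equation}\label{heads}
v_\veps=(1-u_\veps)\big(v+\theta(1-v)\big).
\end{equation}
Its mass is at most $\zeta m$ when $\theta=0$, and equals $|\Omega|-m\geq\zeta m$ when $\theta=1$. Choose $\theta=\theta_\veps$ so that the mass is $\zeta m$. Then $v-v_\veps$ has integral zero and is at most $u_\veps v$, so
\[
\|v-v_\veps\|_1=2\int(v-v_\veps)_+\leq2\int u_\veps v\to2\int uv=0 .
\]
All these fields take values in $[0,1]$, so both sequences converge in $L^2(\Omega)$. Finally, $0\leq v_\veps\leq1-u_\veps\leq1$ makes the last three terms of $W$ vanish. Hence
\[
\cE_\veps(u_\veps,v_\veps)=\cM_\veps(u_\veps)+\gamma\cN(u_\veps,v_\veps),
\]
and the claim follows from Step 1 and \eqref{N}.
\end{proof}

\begin{lemma}\label{average}
For $u\in BV(\Omega;\{0,1\})$ there are $a_\veps\in C^\infty(\overline\Omega;[0,1])$ with $a_\veps\to u$ in $L^1(\Omega)$ and $\limsup_{\veps\to0}\cM_\veps(a_\veps)\leq|Du|(\Omega)$.
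\end{lemma}

\begin{proof}
The profile $q(z)=1/(1+e^{-6z})$ solves $q'=6(q-q^2)$. Its derivative decays exponentially, and $\int_\bbR q'(z)^2\dd z=\int_0^16(s-s^2)\dd s=1$.

Fix $\delta>0$. By Proposition \ref{facts}(ii), we can choose $w\in C^\infty(\overline\Omega)$ and then a small constant $c>0$ so that $g=\sqrt{|\nabla w|^2+c}$ satisfies
\begin{equation}\label{choice}
\int g+\frac1\delta\|w-u\|_1<|Du|(\Omega)+\delta .
\end{equation}
For $t\in(0,1)$ define
\[
a_{\veps,t}=q(z),\qquad z=\frac{w-t}{\veps g}.
\]
We have $\veps\nabla z=\nabla w/g-\veps z\nabla g/g$, so $|\veps\nabla z|\leq1+C\veps|z|$ with $C=\|\nabla g/g\|_\infty$. The integrand of $\cM_\veps(a_{\veps,t})$ is therefore
\[
\frac{q'(z)^2}{2\veps}\big(|\veps\nabla z|^2+1\big)\leq\frac{q'(z)^2}\veps\big(1+C\veps|z|\big)^2 .
\]
Integrate in $t$ first. At a fixed point of $\Omega$ we have $|\mathrm dt|=\veps g\,|\mathrm dz|$, and so
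\[
\int_0^1\cM_\veps(a_{\veps,t})\dd t\leq\Big(\int g\Big)\int_\bbR q'(z)^2\big(1+C\veps|z|\big)^2\dd z\;\longrightarrow\;\int g .
\]
Moreover $a_{\veps,t}\to\bm1_{\{w>t\}}$ wherever $w\neq t$, and $u=\bm1_{\{u>t\}}$. By dominated convergence,
\[
\int_0^1\|a_{\veps,t}-u\|_1\dd t\;\longrightarrow\;\int_\Omega\int_0^1\big|\bm1_{\{w>t\}}-\bm1_{\{u>t\}}\big|\dd t\dd\vec x\leq\|w-u\|_1 .
\]
In view of \eqref{choice}, for every sufficiently small $\veps$ some $t\in(0,1)$ satisfies
\[
\cM_\veps(a_{\veps,t})+\frac1\delta\|a_{\veps,t}-u\|_1<|Du|(\Omega)+\delta .
\]
For $\delta=1/j$, say that this holds when $\veps\leq r_j$, where we may take $r_j\downarrow0$. Let $a_\veps$ be the function so obtained when $r_{j+1}<\veps\leq r_j$.
\end{proof}

\subsubsection{Convergence of global minimizers}

We have now proved \cite[Theorem 4.11]{DSX}.

\begin{theorem}\label{main}
As $\veps\to0$, the functionals $\cE_\veps$ Gamma-converge to $\cE_0$ on $L^2(\Omega)\times L^2(\Omega)$, with strong convergence of the first field and either weak or strong convergence of the second.
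\end{theorem}

\begin{proof}
Proposition \ref{liminf} gives the lower bound for the weaker convergence, and Proposition \ref{limsup} gives the upper bound for the stronger one.
\end{proof}

The usual consequence \cite[Theorem 4.13]{DSX} follows as well.

\begin{corollary}
Let $(u_\veps,v_\veps)$ minimize $\cE_\veps$. Then $\cE_\veps(u_\veps,v_\veps)\to\min\cE_0$, and every subsequence has a further subsequence that converges, in the sense of Proposition \ref{compact}, to a minimizer of $\cE_0$.
\end{corollary}

\begin{proof}
The functional $\cE_0$ is finite somewhere: take for $u$ the indicator of a half-space that meets $\Omega$ in volume $m$, and $v=\zeta m(1-u)/(|\Omega|-m)$. So Proposition \ref{limsup} gives $\limsup\cE_\veps(u_\veps,v_\veps)\leq\inf\cE_0<\infty$. By Propositions \ref{compact} and \ref{liminf}, every subsequence has a further subsequence with a limit $(u,v)$, along which $\inf\cE_0\leq\cE_0(u,v)\leq\liminf\cE_\veps(u_\veps,v_\veps)$. Both claims follow.
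\end{proof}

\section{Discussion}

The proof shows why the degeneracy of $W$ does not affect the surface tension. The second field has no gradient term, so it can give way to the first inside the transition layer at no cost, and \eqref{heads} does exactly this. The formula needs no spare volume. When $|\Omega|=(1+\zeta)m$, it returns $v_\veps=1-u_\veps$.

Theorem \ref{liposome}, like its counterpart in \cite{DSX}, compares liposome candidates only. It does not address the conjectures made there on global minimality or on a limit of Helfrich type.

\appendix

\section{Calculations for liposome candidates}\label{app}

\begin{proof}[Proof of Theorem \ref{liposome}]
Put $k=\zeta+1$, $p=(n-1)/n$ and $A(r)=n\omega r^{n-1}$.

\step1 We split the energy into two monolayers. Let $Q(r)=\int_{B(r)}\varrho$ be the enclosed charge, which vanishes outside $(R_0,R_3)$. By Gauss's law the potential $\phi=G*\varrho$ has $|\nabla\phi|=|Q|/A$. So the nonlocal term of \eqref{sharp} equals
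\[
\frac\gamma2\int_{\bbR^n}|\nabla\phi|^2=\frac\gamma2\int_0^\infty\frac{Q(r)^2}{A(r)}\dd r .
\]
Let $R$ be the unique zero of $Q$ in $(R_1,R_2)$. Introduce the volume coordinate $\xi$ by
\begin{equation}\label{coord}
r=R(1+h\xi)^{1/n},\qquad h=n\ell/R .
\end{equation}
Then $A(r)=A(R)(1+h\xi)^p$ and $A(r)\dd r=\ell A(R)\dd\xi$. Both sides of the sphere $r=R$ are neutral. Hence $R_0,R_1,R_2,R_3$ have coordinates $-kx,-x,y,ky$ for some $x,y>0$. The mass constraint reads $\ell A(R)(x+y)=m=2\ell A(L)$. Writing $x=t-d$ and $y=t+d$, we get
\begin{equation}\label{h}
R=L\,t^{-1/(n-1)},\qquad ph=\kappa\,t^{1/(n-1)} .
\end{equation}
Conversely, every pair $x,y>0$ with $khx<1$ defines a candidate through \eqref{coord} and \eqref{h}.

At $\xi=y\tau$ with $0\leq\tau\leq k$, we have $Q=\ell A(R)\,y\min\{\tau,(k-\tau)/\zeta\}$. Since $\gamma\ell^3=3/k$, the energy in $\{r>R\}$ is $A(R)\,e(y,h)$, where
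\[
e(y,h)=(1+hy)^p+\frac{y^3}2\int_0^k(1+hy\tau)^{-2p}\dd\nu(\tau),\qquad
\mathrm d\nu=\frac3k\min\Big\{\tau,\frac{k-\tau}\zeta\Big\}^2\dd\tau .
\]
In the same way the energy in $\{r<R\}$ is $A(R)\,e(x,-h)$. Therefore
\[
\frac{\ell E}m=F(t,d,\kappa):=\frac{e(t-d,-h)+e(t+d,h)}{2t},
\]
with $h$ given by \eqref{h}. The moments $\nu_j=\int_0^k\tau^j\dd\nu=\frac3k\int_0^1s^2\big(s^j+\zeta(k-\zeta s)^j\big)\dd s$ are
\[
\nu_0=1,\qquad \nu_1=\frac{\zeta+3}4,\qquad \nu_2=\frac{\zeta^2+4\zeta+6}{10}.
\]

\step2 We locate the minimizer. Consider any candidate with $F\leq2$, and let $\alpha=(1+hy)^p=A(R_2)/A(R)$. Keep only the outer interface and the part $\tau\leq1$ of the two integrals. As $\nu([0,1])=1/k$ and $x^3+y^3\geq2t^3$, this gives
\[
2\geq F\geq\frac\alpha{2t}+\frac{t^2}{2k\alpha^2}.
\]
So $\alpha/t=(R_2/L)^{n-1}$ lies between two positive constants. Since $0<R_2^n-R^n<m/\omega=O(L^{n-1})$, it follows that $\alpha\to1$ uniformly as $m\to\infty$. For large $m$, all candidates with $F\leq2$ thus lie in a fixed compact convex set
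\[
K=\{(t,d):C^{-1}\leq t\leq C,\ |d|\leq t\},\qquad C>1 .
\]

The function $F$ is smooth near $K\times\{0\}$, for both signs of $\kappa$, and
\[
F(t,d,0)=\frac1t+\frac{t^2+3d^2}2 .
\]
This has a positive definite Hessian, and the critical point $(1,0)$ with value $3/2$. Hence for small $|\kappa|$ the function $F(\cdot,\cdot,\kappa)$ is strictly convex on $K$. By the implicit function theorem it has a critical point $(t(\kappa),d(\kappa))$ near $(1,0)$ that depends smoothly on $\kappa$. For small $\kappa>0$ this point is a candidate with $F<2$, so it is the unique minimizer among all candidates. Since $F(t,-d,-\kappa)=F(t,d,\kappa)$, the function $d(\kappa)$ is odd, while $t(\kappa)$ and the minimum value are even.

\step3 We expand. The binomial series gives
\[
e(y,h)=1+\frac{y^3}2+ph\,(y-\nu_1y^4)+\frac{ph^2}2\big((p-1)y^2+(2p+1)\nu_2y^5\big)+O(h^3).
\]
As $4\nu_1-1=\zeta+2$, the quadratic Taylor polynomial of $F$ at $(1,0,0)$ is
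\[
\frac32+\frac32(t-1)^2+\frac32d^2-(\zeta+2)\kappa d+\beta\kappa^2,
\]
where
\[
\beta=\frac{p-1+(2p+1)\nu_2}{2p}=\frac{(3n-2)(\zeta+2)^2+6n-14}{20(n-1)} .
\]
The critical point equations and the parities from Step 2 now give
\[
t=1+O(\kappa^2),\qquad d=\frac{\zeta+2}3\kappa+O(\kappa^3),\qquad
\min F=\frac32+\Big(\beta-\frac{(\zeta+2)^2}6\Big)\kappa^2+O(\kappa^4).
\]
The coefficient of $\kappa^2$ is $c_n$, which proves the energy formula. The last formula of the theorem holds because its left-hand side equals $(\zeta m/\omega)\,d/t$.

Finally, \eqref{coord} and \eqref{h} give $R=L+O(\kappa)$ and, for bounded $\xi$,
\[
r=R+\ell\xi-\tfrac12\ell\kappa\xi^2+O(\kappa^2).
\]
Taking $\xi=-x,y$ yields the formulas for $R_2-R_1$ and $(R_1+R_2)/2$. Taking also $\xi=-kx,ky$, and using $k^2-1=\zeta(\zeta+2)$, shows that $R_1-R_0$ and $R_3-R_2$ equal
\[
\zeta\ell\Big(1\pm\Big(\frac{\zeta+2}2\kappa-d\Big)\Big)+O(\kappa^2),
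\]
with the upper and lower sign respectively. Inserting the value of $d$ completes the proof.
\end{proof}

\begin{remark}
The two $V$ layers have equal mass exactly when $d=0$. Minimizing on this line replaces $c_n$ by $\beta$, and replaces $(\zeta+2)/6$ by $(\zeta+2)/2$ in the thicknesses. This recovers \cite[Proposition B.4]{DSX}. It also shows that the factor of three between the two thickness differences, observed for $n=2,3$ in \cite[Remark 3.6]{DSX}, is the same in every dimension.
\end{remark}

\end{document}
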